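# How Informative Is a Random Subspace? A Sharp Johnson–Lindenstrauss Lemma for Distance Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching estimators of treatment effects are often run on a linear projection of the covariates. The projection may be learned by maximizing the Hilbert-Schmidt Independence Criterion (HSIC), or it may be drawn at random. The Johnson–Lindenstrauss lemma describes what a random projection does to distances. It says little about HSIC, a signed sum in which nearly everything cancels. We show that the cancellation survives projection. For any $n$ samples, a Gaussian projection to $O(\varepsilon^{-2}\log^2 n\,\log(1/\delta))$ dimensions preserves the sample distance covariance (HSIC with the distance kernel) with any fixed outcome, within a factor $1\pm\varepsilon$ and with probability $1-\delta$. The same holds for the energy distance. There is no additive error and no assumption on the data. For $\varepsilon\le 1/4$, $\delta\le 1/8$, large $n$ and large ambient dimension, this order is optimal among data-independent linear maps, however the projected data are processed. Data-dependent linear maps do no better in the worst case when one map must serve $N\ge\mathrm{poly}(n/\varepsilon)$ datasets. For Matérn and rational quadratic kernels we prove a similar upper bound with a small additive error. For the Gaussian kernel that bound is false, but it holds after an explicit correction of the kernel.

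## Introduction

Observational studies in medicine and economics record many covariates, and nearest neighbor matching deteriorates as their number grows. A common remedy is to project the covariates before matching. Li et al. (2016) draw the projection at random and justify it by the Johnson–Lindenstrauss (JL) lemma (Johnson and Lindenstrauss 1984). Chang and Dy (2017) object that such a projection ignores the outcome. They measure how *informative* a subspace is by its HSIC with the outcome (Gretton et al. 2005), and they maximize this measure.

The two proposals are judged on different scales, distances for one and dependence for the other. Comparing them requires an answer to a basic question: *how much HSIC does a random subspace retain?*

The JL lemma does not answer it. With the distance kernel, HSIC is the squared distance covariance (Székely, Rizzo, and Bakirov 2007; Sejdinovic et al. 2013), a sum of $n^2$ distances with weights of both signs. The sum is often about $n$ times smaller than the sum of its absolute terms. Controlling it term by term would then need distortion $\varepsilon/n$, which costs more dimensions than there are samples.

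We prove that polylogarithmically many dimensions suffice, and we find the exact order. Distance covariance is an average, over directions, of a nonnegative one-dimensional quantity. A spanning tree argument shows that this quantity has moments only polynomially larger than its mean, whatever the data. A random subspace averages every such function accurately.

The contributions are: (1) a JL lemma for distance covariance and energy distance, with purely relative error, in dimension $O(\varepsilon^{-2}\log^2 n\log(1/\delta))$; (2) matching worst-case lower bounds for linear maps, for small $\varepsilon,\delta$ and large $n$ and ambient dimension, which show that the factor $\log^2 n$ is necessary; (3) a description, up to small relative and additive errors, of how projection acts on HSIC for every Gaussian scale-mixture kernel.

We first review earlier work, then state the upper bounds, and then give the datasets that show their limits. The results are theoretical, and all proofs are in the supplemental material.

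## Related Work

Earlier approximations of kernel dependence measures fall into two main groups:

- Feature methods map each sample nonlinearly into a space where inner products approximate the kernel. Random Fourier features give additive error for HSIC (Chang and Dy 2017; Zhang et al. 2018). Tensor sketches give almost relative error for the Gaussian kernel on data of bounded radius (Ahle et al. 2020; Phillips and Tai 2020).
- Slicing methods average the statistic over independent one-dimensional projections (Huang and Huo 2017; Hertrich et al. 2024). Their guarantees are additive, and Proposition 1 shows that relative error can require polynomially many slices.

We study a single linear map, after which the original statistic is computed on the projected covariates. Such maps preserve $k$-means costs (Makarychev, Makarychev, and Razenshteyn 2019) and Wasserstein barycenter costs (Izzo, Silwal, and Zhou 2021), which are sums of nonnegative terms. Sao (2026) shows that a projection can satisfy the JL bound and still retain little about the fluctuations of individual distances. We know of no earlier relative-error theorem for distance covariance or energy distance under a linear projection to polylogarithmic dimension.

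Several ideas in our proofs come from elsewhere. Klartag and Regev (2011) used hypercontractivity to show that a random subspace accurately samples any subset of the sphere that is not too small. Lemma 2 is a Gaussian form of their sampling theorem for unbounded functions. We prove it by a different moment argument, but the principle is theirs. Ball (1992) bounded the eigenvalues of distance matrices using the minimum separation of the points, whereas Lemma 1 needs no separation. Our lower bounds hide the length of a vector from the projection, as Kane, Meka, and Nelson (2011) did for the classical lemma. They pass to finitely many datasets by a net argument, as in Larsen and Nelson (2016). The new ingredients are Lemma 1 and a dataset whose distance covariance amplifies a relative change in one length by a factor of order $\log n$.

## Proposed Method

Let $X=(x_1,\dots,x_n)$ be a sample in $\mathbb R^d$ with $n\ge2$, and write $AX=(Ax_1,\dots,Ax_n)$. Let $H=I-\frac1n\mathbf 1\mathbf 1^T$. The letters $c,C$ denote positive absolute constants, and $g$ denotes a standard Gaussian vector or scalar.

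**Definition 1 (Distance Statistic)** *A contrast is a positive semidefinite $n\times n$ matrix $B$ with $B\mathbf 1=0$. Its distance statistic is*

$$V(X,B)=-\sum_{i,j}B_{ij}\|x_i-x_j\|. \tag{1}$$

This covers three familiar quantities:

- **HSIC.** If $K_Y$ is any outcome kernel matrix and $B=n^{-2}HK_YH$, then $V$ is HSIC with the covariate kernel $\|x\|+\|x'\|-\|x-x'\|$.
- **Distance covariance.** If $D_Y$ is the matrix of Euclidean outcome distances and $B=-n^{-2}HD_YH$, then $V=\mathrm{dCov}^2(X,Y)$.
- **Energy distance.** If $\alpha$ is the difference of two probability vectors and $B=\alpha\alpha^T$, then $V$ is the energy distance between the two weighted samples.

**Definition 2 (Random Projection)** *Let $G\in\mathbb R^{q\times d}$ have independent standard normal entries, and let $c_q=\mathbb E\|g\|$ for $g\in\mathbb R^q$. Set $\Pi=G/c_q$.*

### Distance Kernel

**Theorem 1 (JL Lemma for Distance Covariance)** *Let $\varepsilon,\delta\in(0,1/2]$ and*

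$$q\ge C\,\varepsilon^{-2}\log^2 n\,\log(1/\delta). \tag{2}$$

*For every sample $X$ and every contrast $B$ fixed independently of $\Pi$, with probability at least $1-\delta$,*

$$(1-\varepsilon)V(X,B)\le V(\Pi X,B)\le(1+\varepsilon)V(X,B). \tag{3}$$

*If a Euclidean outcome is also projected, by an independent $\Pi'$ with the same $q$, then with probability at least $1-2\delta$ the value $\mathrm{dCov}^2(\Pi X,\Pi'Y)$ lies between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$ times $\mathrm{dCov}^2(X,Y)$.*

By a union bound, one projection to $O(\varepsilon^{-2}\log^2n\log N)$ dimensions serves $N\ge2$ outcomes or datasets at once.

The proof starts from the one-dimensional statistic

$$h(\xi)=-\frac1{c_1}\sum_{i,j}B_{ij}\,|\xi^T(x_i-x_j)|. \tag{4}$$

Let $u$ be uniform on the unit sphere of $\mathbb R^q$. Since $\mathbb E|g^Tz|=c_1\|z\|$ and $\mathbb E|u^Tz|=c_1\|z\|/c_q$,

$$V(X,B)=\mathbb E\,h(g),\qquad V(\Pi X,B)=\mathbb E_u\,h(G^Tu). \tag{5}$$

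Write $\|h\|_r=(\mathbb E|h(g)|^r)^{1/r}$. Theorem 1 follows from two lemmas.

**Lemma 1 (Reverse Hölder Inequality)** *For every $X$ and every contrast $B$, the function (4) is nonnegative, and $\|h\|_r\le\sqrt r\,n^6\,\mathbb Eh(g)$ for all $r\ge1$.*

**Lemma 2 (Sampling by a Subspace)** *Let $\Lambda\ge1$. Let $h:\mathbb R^d\to[0,\infty)$ be even and integrable, with $\|h\|_r\le\sqrt r\,e^{\Lambda}\,\mathbb Eh(g)$ for all $r\ge2$. If $\varepsilon,\delta\in(0,1/2]$ and $q\ge C\varepsilon^{-2}\Lambda^2\log(1/\delta)$, then with probability at least $1-\delta$,*

$$|\mathbb E_uh(G^Tu)-\mathbb Eh(g)|\le\varepsilon\,\mathbb Eh(g).$$

### Bounded Kernels

Now consider a covariate kernel $\kappa(z)=\int e^{-t\|z\|^2/2}\,\nu(dt)$, evaluated at $z=x-x'$, where $\nu$ is a probability measure on $[0,\infty)$. This class contains the Gaussian, Matérn and rational quadratic kernels. Fix an outcome kernel matrix $K_Y$ with diagonal entries at most one, and put $\mathrm{HSIC}_\kappa(X)=n^{-2}\mathrm{Tr}(K_XHK_YH)$. Define

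$$\chi=\|g\|/c_q\quad(g\in\mathbb R^q),\qquad \tilde\kappa(z)=\int\mathbb E_u\cos(c_q\sqrt t\,u^Tz)\,\nu(dt). \tag{6}$$

The variable $\chi$ has mean one and fluctuates by about $q^{-1/2}$. The function $\tilde\kappa$ is a kernel on $\mathbb R^q$.

**Theorem 2 (Scale-Mixture Kernels)** *Let $\varepsilon,\delta,\eta\in(0,1/2]$ and $q\ge C\varepsilon^{-2}\log^2(1/\eta)\log(1/\delta)$. Write $a\approx b$ for $|a-b|\le\varepsilon b+\eta$. For every fixed sample, each of the following holds with probability at least $1-\delta$.*

*(a) $\mathrm{HSIC}_\kappa(\Pi X)\approx\mathbb E_\chi\,\mathrm{HSIC}_\kappa(\chi X)$.*

*(b) $\mathrm{HSIC}_{\tilde\kappa}(\Pi X)\approx\mathrm{HSIC}_\kappa(X)$.*

*(c) If $\kappa$ is Matérn or rational quadratic, then $\mathrm{HSIC}_\kappa(\Pi X)\approx\mathrm{HSIC}_\kappa(X)$. In this part $C$ depends on the shape parameter of $\kappa$, but not on its bandwidth.*

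The dimension here does not depend on $n$. Part (a) says that a random projection acts on HSIC only as a slight random change of bandwidth. Part (b) undoes that change.

### Consequences for Matching

A matching estimator of the effect on the treated assigns weight $\alpha_i=1/n_t$ to each of the $n_t$ treated samples. It assigns $\alpha_j=-M_j/n_t$ to a control that is used $M_j$ times. Under unconfoundedness, an outcome-blind matching has conditional bias $\sum_i\alpha_i\mu_0(x_i)$, where $\mu_0$ is the control regression function. The largest squared bias over the unit ball of the Hilbert space of the distance kernel is $V(X,\alpha\alpha^T)$. Energy balancing minimizes such energy distances (Huling and Mak 2024). Theorem 1 thus evaluates this bias for $N$ candidate matchings from the projected covariates alone, provided the candidates were not built from $\Pi$.

The theorem also gives a baseline for subspace learning: a random subspace already attains the distance covariance of the full data. This does not make the subspace sufficient. If the covariates are standard Gaussian, the outcome is the first coordinate and $q\le d$, then the projection explains on average only a fraction $q/d$ of the outcome variance. Retaining HSIC is therefore no evidence that a subspace is suitable for matching. Liu and Ruan (2024) give a different caution about HSIC maximization.

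**Complexity Analysis** Projection takes $O(ndq)$ time and needs no outcomes. Afterwards the covariates occupy $O(nq)$ space, and the distance matrix costs $O(n^2q)$ instead of $O(n^2d)$.

## Optimality Results

### Parity Dataset

For $n\ge e^{13}$, let $k=\lfloor(\log n)/13\rfloor$ and $m=\lceil e^{12k}\rceil$. Given a vector $w$, index the samples by $b\in\{0,1\}^k$ and $l\in\{1,\dots,m\}$, and set

$$x_{b,l}=\big(|b|\,w,\ e_l/\sqrt2\big),\qquad y_{b,l}=|b|\bmod 2. \tag{7}$$

Here $|b|$ is the number of ones in $b$, and $e_l$ is a standard basis vector of $\mathbb R^m$. There are $2^km\le n$ samples. The outcome depends on one direction, and the other $m$ covariates are irrelevant.

**Theorem 3 (Lower Bounds)** *Let $n\ge e^{13}$ and $0<\varepsilon\le1/4$. All datasets below have at most $n$ samples and a binary outcome.*

*(a) Let $0<\delta\le1/8$, $1\le q<c\,\varepsilon^{-2}\log^2n\log(1/\delta)$ and $d\ge n+2q+10$. Take any random linear map $A:\mathbb R^d\to\mathbb R^q$ independent of the data, and any randomized estimator computed from $(A,AX,Y)$. On some dataset, its relative error for $\mathrm{dCov}^2(X,Y)$ exceeds $\varepsilon$ with probability greater than $\delta$.*

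*(b) If $N\ge(n/\varepsilon)^C$, there are $N$ datasets in a common space $\mathbb R^d$ with the following property. Every linear map $A:\mathbb R^d\to\mathbb R^q$ that preserves $\mathrm{dCov}^2$ within a factor $1\pm\varepsilon$ on all of them has $q\ge c\,\varepsilon^{-2}\log^2n\log N$.*

Both parts match Theorem 1 up to constants. They also apply to the energy distance, because on these datasets the energy distance between the two outcome groups equals $8\,\mathrm{dCov}^2$.

The same dataset shows that the rows $g_1,\dots,g_q$ of $G$ must be used jointly.

**Proposition 1 (Slicing)** *Take the dataset (7) with $\|w\|=1/k$, and let $h$ be the function (4) for its distance covariance. If $q\le n^c$, then the unbiased sliced estimator $q^{-1}\sum_ah(g_a)$ is below $\frac12\mathrm{dCov}^2(X,Y)$ with probability tending to one as $n\to\infty$.*

### Three-Shell Dataset

Let $n$ be a multiple of four, and let $x_i=a_ie_i\in\mathbb R^n$. Choose $e^{-a_i^2/2}=3/4$ for a quarter of the samples and $e^{-a_i^2/2}=1/4$ for another quarter, and give these outcome $0$. Choose $e^{-a_i^2/2}=1/2$ for the remaining half, and give these outcome $1$. Use the outcome kernel $\mathbb I[y=y']$.

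**Proposition 2 (Gaussian Kernel)** *For $\kappa(z)=e^{-\|z\|^2/2}$, this dataset has $\mathrm{HSIC}_\kappa(X)\le1/(2n)$. For every $q\ge C$, however, $\mathrm{HSIC}_\kappa(\Pi X)\ge c/q$ with probability at least $0.9$.*

So Theorem 2(c) fails for the Gaussian kernel, where projection can inflate HSIC by a factor of order $n/q$.

## Conclusion

A Gaussian projection preserves distance covariance and energy distance in $\Theta(\varepsilon^{-2}\log^2n\log(1/\delta))$ dimensions, and in the stated parameter ranges no data-independent linear map does better. Matérn and rational quadratic HSIC are preserved up to a small additive error, while Gaussian HSIC needs a corrected kernel. The results concern V-statistics whose contrast is independent of the projection. They do not cover distance correlation, the unbiased U-statistic, or matchings computed from the projected data. Whether nonlinear embeddings can avoid the factor $\log^2n$ remains open.

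## Supplemental Material

We use four published facts.

**F1** (Nelson 1973). For $0\le\rho\le1$, let $T_\rho h(\xi)=\mathbb Eh(\rho\xi+\sqrt{1-\rho^2}\,g)$. This operator multiplies the degree-$j$ Hermite component of $h$ by $\rho^j$, and $\|T_\rho h\|_2\le\|h\|_{1+\rho^2}$.

**F2** (Chen, Dafnis, and Paouris 2015, Theorem 1). Let $\xi_1,\dots,\xi_p$ be centered jointly Gaussian vectors with $\mathrm{Cov}(\xi_a,\xi_b)=\Gamma_{ab}I$, $\Gamma_{aa}=1$ and $\Gamma\preceq rI$. Then $\mathbb E\prod_a|h_a(\xi_a)|\le\prod_a\|h_a\|_r$.

**F3** (Vershynin 2012, Theorem 5.58). Let a $q\times p$ matrix, $p\le q$, have independent columns uniform on the unit sphere. Its singular values lie within $(C_0\sqrt p+\tau)/\sqrt q$ of one, where $\tau\ge0$ and $\Pr(\tau>t)\le2e^{-c_0t^2}$, for absolute constants $c_0,C_0$.

**F4** (Bretagnolle and Huber 1979). The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$.

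### Proof of Lemma 1

A contrast is a sum of matrices $\alpha\alpha^T$ with $\sum_i\alpha_i=0$. By Minkowski's inequality it suffices to treat one of them. Put

$$F_\xi(z)=\sum_i\alpha_i\,\mathbb I[\xi^Tx_i\le z],\qquad \phi(\xi)=\int F_\xi(z)^2\,dz.$$

Expanding $|a-b|=\int(\mathbb I[a\le z]-\mathbb I[b\le z])^2dz$ gives

$$-\sum_{i,j}\alpha_i\alpha_j|\xi^T(x_i-x_j)|=2\phi(\xi). \tag{8}$$

Hence $h=2\phi/c_1\ge0$.

Take a Euclidean minimum spanning tree on the indices $1,\dots,n$. For an edge $e=(a,b)$, let $\ell_e=\|x_a-x_b\|$. Let $S_e$ be the component containing $a$ after $e$ is deleted, and let $s_e=\sum_{i\in S_e}\alpha_i$.

*Upper bound.* We have $\alpha=\sum_{e=(a,b)}s_e(e_a-e_b)$. Indeed, both sides sum to zero and have the same sum over every $S_e$, and these sums determine a zero-sum vector. Cauchy–Schwarz gives

$$\phi(\xi)\le n\sum_{e=(a,b)}s_e^2\,|\xi^T(x_a-x_b)|.$$

A standard normal variable has $L^r$ norm at most $\sqrt r$, so

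$$\|\phi\|_r\le\sqrt r\,n^2\max_es_e^2\ell_e. \tag{9}$$

*Lower bound.* Fix an edge with $\ell_e>0$. By minimality of the tree, $\|x_i-x_j\|\ge\ell_e$ whenever $i\in S_e$ and $j\notin S_e$. There are at most $n^2/4$ such pairs. Each satisfies $|g^T(x_i-x_j)|<2\ell_e/n^2$ with probability at most $2/n^2$. So with probability at least $1/2$ none does.

On this event, sort the indices by $g^Tx_i$ and split the list into maximal runs that lie inside or outside $S_e$. Consecutive runs are separated by gaps of length at least $2\ell_e/n^2$. The function $F_g$ is constant on each gap, and it vanishes before the first run and after the last.

The sum of $\alpha$ over a run is the difference between the values of $F_g$ on its two sides. Each gap borders exactly one run inside $S_e$. Therefore $|s_e|$ is at most the sum of the values of $|F_g|$ on the gaps, and some gap has $|F_g|\ge|s_e|/n$. It follows that $\phi(g)\ge2s_e^2\ell_e/n^4$ on the event, and so

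$$\mathbb E\phi(g)\ge s_e^2\ell_e/n^4.$$

Together with (9), this proves the lemma. ∎

### Proof of Lemma 2

If $\mathbb Eh(g)=0$, then $\mathbb E_uh(G^Tu)=0$ almost surely. Otherwise normalize so that $\mathbb Eh(g)=1$. Put $h_0=h-1$ and $Z=\mathbb E_uh_0(G^Tu)$. For $s\ge0$ define

$$\beta(s)=e^4\Lambda s\,e^{4\Lambda s}.$$

*Step 1: smoothing.* We claim that

$$\|T_{\sqrt s}\,h_0\|_2\le\beta(s)\quad(0\le s\le1),\qquad \|h_0\|_{1+s}\le\beta(s)\quad(s>1). \tag{10}$$

We have $\|h\|_2\le e^{2\Lambda}$. For $s\le1$, F1 and interpolation between $L^1$ and $L^2$ give

$$\|T_{\sqrt s}\,h\|_2\le\|h\|_{1+s}\le\|h\|_2^{2s/(1+s)}\le e^{4\Lambda s}.$$

Centering does not increase the $L^2$ norm, so this proves (10) for $1/\Lambda\le s\le1$.

Let $W_j$ be the squared norm of the degree-$j$ Hermite component of $h_0$. Then $W_0=0$, and $W_1=0$ because $h$ is even. For $s\le1/\Lambda$,

$$\|T_{\sqrt s}\,h_0\|_2^2=\sum_{j\ge2}s^jW_j\le(\Lambda s)^2\sum_{j\ge2}\Lambda^{-j}W_j\le(\Lambda s)^2e^8.$$

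Finally, for $s>1$ we have $\|h_0\|_{1+s}\le1+\sqrt{1+s}\,e^\Lambda\le\beta(s)$.

*Step 2: moments.* Let $p$ be even, and let $u_1,\dots,u_p$ be independent copies of $u$. Then

$$\mathbb EZ^p=\mathbb E\prod_ah_0(\xi_a),\qquad\xi_a=G^Tu_a.$$

Fubini's theorem applies because $\|h_0\|_p<\infty$. Condition on the $u_a$. The $\xi_a$ are then jointly Gaussian with $\mathrm{Cov}(\xi_a,\xi_b)=\Gamma_{ab}I$, where $\Gamma_{ab}=u_a^Tu_b$. Let $s=\|\Gamma-I\|_{\mathrm{op}}$. We show that the conditional expectation is at most $\beta(s)^p$ in absolute value.

- If $s=0$, the factors are independent and centered, so the expectation is zero.
- If $s>1$, then $\Gamma\preceq(1+s)I$, and the bound follows from F2 and (10).
- If $0<s\le1$, let $\Gamma'=I+(\Gamma-I)/s$. It has unit diagonal and $0\preceq\Gamma'\preceq2I$. Represent $\xi_a=\sqrt s\,\xi_a'+\sqrt{1-s}\,g_a$, where the $\xi'_a$ have correlation matrix $\Gamma'$ and the $g_a$ are independent standard Gaussian vectors. Integrating out the $g_a$ gives $\mathbb E\prod_aT_{\sqrt s}h_0(\xi_a')$. Now apply F2 with $r=2$, and then (10).

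Hence $\mathbb EZ^p\le\mathbb E\beta(s)^p$.

*Step 3: averaging over the Gram matrix.* Let $\theta=\Lambda\sqrt{p/q}$, and suppose that $\theta\le\min(1,c_0/40)$. For $y\ge0$ we have $y\le\theta e^{y/\theta}$ and $e^{4y}\le e^{4y/\theta}$. Taking $y=\Lambda s$ gives

$$\mathbb EZ^p\le(e^4\theta)^p\,\mathbb E\exp\big(5s\sqrt{pq}\big).$$

By F3, $s\le2\sigma+\sigma^2$ with $\sigma=(C_0\sqrt p+\tau)/\sqrt q$. Therefore

$$5s\sqrt{pq}\le10\sqrt p\,(C_0\sqrt p+\tau)+10\sqrt{p/q}\,(C_0^2p+\tau^2)\le Cp+c_0\tau^2/2.$$

Since $\mathbb Ee^{c_0\tau^2/2}\le3$, we obtain

$$(\mathbb EZ^p)^{1/p}\le C\Lambda\sqrt{p/q}.$$

Choose $p$ to be the smallest even integer with $p\ge\log(1/\delta)$, so that $p\le4\log(1/\delta)$. With a large enough constant in the hypothesis on $q$, the condition on $\theta$ holds and the last bound is at most $\varepsilon/e$. Markov's inequality gives $\Pr(|Z|>\varepsilon)\le e^{-p}\le\delta$. ∎

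### Proof of Theorem 1

The function (4) is even. By Lemma 1 it satisfies the hypothesis of Lemma 2 with $\Lambda=6\log n$. Then (5) gives (3).

For the last assertion, condition on $\Pi'$ and apply (3) with the contrast of $\Pi'Y$. Then apply (3) to the sample $Y$ with the contrast of $X$. ∎

### Proof of Theorem 2

Let $B=n^{-2}HK_YH$, so that $0\preceq B\preceq I/n$. Define

$$h(\xi)=\int\sum_{i,j}B_{ij}\cos\big(\sqrt t\,\xi^T(x_i-x_j)\big)\,\nu(dt).$$

The integrand equals $z^*Bz$ for a complex vector $z$ with entries of modulus one. So $h$ is even and $0\le h\le1$. The same is true of $\bar h(\xi)=\mathbb E_\chi h(\chi\xi)$.

A standard Gaussian vector in $\mathbb R^q$ has the law of $c_q\chi u$, with $\chi$ and $u$ independent. Hence

$$\mathbb Eh(g)=\mathrm{HSIC}_\kappa(X),\qquad\mathbb E_uh(G^Tu)=\mathrm{HSIC}_{\tilde\kappa}(\Pi X),$$

$$\mathbb E\bar h(g)=\mathbb E_\chi\mathrm{HSIC}_\kappa(\chi X),\qquad\mathbb E_u\bar h(G^Tu)=\mathrm{HSIC}_\kappa(\Pi X).$$

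Applying Lemma 2 to $\bar h+\eta$ and to $h+\eta$, with $\Lambda=\log(2/\eta)$, proves (a) and (b).

For (c), the mixing variable is $t=t_0S^{-1}$ for Matérn kernels and $t=t_0S$ for rational quadratic kernels. Here $S$ is Gamma distributed with shape $a$ and rate one. Thus, for a function $Q$ with values in $[0,1]$,

$$\mathrm{HSIC}_\kappa(X)=\mathbb EQ(S),\qquad\mathrm{HSIC}_\kappa(\chi X)=\mathbb E_SQ(Se^\zeta),\qquad\zeta=\mp2\log\chi.$$

The density of $Se^\zeta$ at $y$, divided by that of $S$, is $\exp(-a\zeta+y(1-e^{-\zeta}))$. Choose $M=C_a\log(1/\eta)$ with $\Pr(S>M/e)\le\eta/2$. If $|\zeta|\le1$, splitting the expectations at $y=M$ gives

$$|\mathrm{HSIC}_\kappa(\chi X)-\mathrm{HSIC}_\kappa(X)|\le\big(e^{(a+2M)|\zeta|}-1\big)\mathrm{HSIC}_\kappa(X)+\eta/2. \tag{11}$$

Gaussian concentration and $c_q^2\ge q/2$ give $\Pr(|\chi-1|>z)\le2e^{-qz^2/4}$. In particular, $\Pr(|\zeta|>1)\le2e^{-q/36}\le\eta/2$.

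On the event $|\zeta|\le1$ we have $|\zeta|\le4|\chi-1|$. By the same tail bound, the factor in (11) has expectation at most $C(a+M)/\sqrt q\le\varepsilon$ on this event. Hence $\mathbb E_\chi\mathrm{HSIC}_\kappa(\chi X)\approx\mathrm{HSIC}_\kappa(X)$. Combining this with (a), both used with $\varepsilon/3$ and $\eta/3$, proves (c). ∎

### Proof of Theorem 3

*Step 1: the statistic of the parity dataset.* Let $\alpha_{b,l}=(-1)^{|b|}/(2^km)$, so that $\sum|\alpha_{b,l}|=1$. The contrast of the outcome in (7) is $\alpha\alpha^T/2$. The quantity $V(X,\alpha\alpha^T)=2\,\mathrm{dCov}^2(X,Y)$ depends on $w$ only through $r=\|w\|$. Call it $f(r)$.

We use two identities:

$$\sqrt z=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tz})\,t^{-3/2}dt,\qquad\Big|2^{-k}\sum_b(-1)^{|b|}e^{i\omega|b|}\Big|^2=\sin^{2k}(\omega/2).$$

Taking $\omega=\sqrt{2t}\,rg$ in the second one gives

$$f(r)=\frac1{2\sqrt\pi}\int_0^\infty\Big[\Big(1-\frac1m\Big)e^{-t}+\frac1m\Big]\,\mathbb E\sin^{2k}\big(rg\sqrt{t/2}\big)\,t^{-3/2}dt. \tag{12}$$

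The term $1/m$ in the bracket contributes $f_0(r)/m$. Here $f_0(r)$ is the distance statistic of the real points $|b|r$ with weights $(-1)^{|b|}2^{-k}$. We have $f_0(r)\le kr$, and (8) applied on the interval $(0,r)$ gives $f_0(r)\ge2r4^{-k}$.

For an upper bound on $f$, use $|\sin z|\le|z|$, $(2k-1)!!\le k^k$ and $\Gamma(k-\frac12)\le\sqrt\pi\,k^k$. These give $f(r)\le\frac12(kr)^{2k}+kr/m$.

For a lower bound at $r=1/k$, note that the bracket is at least $e^{-t}$. Restrict (12) to $t\in[2k,3k]$ and $|g|\in[\sqrt k,2\sqrt k]$. The argument of the sine then has absolute value in $[1,\sqrt6]$, where the sine is at least $0.6$. So

$$f(1/k)\ge\frac1{2\sqrt\pi}\cdot k(3k)^{-3/2}e^{-3k}\cdot\frac{2\sqrt k}{\sqrt{2\pi}}e^{-2k}\cdot0.36^k\ge e^{-10k}.$$

Using also $n\ge e^{13k}$, we have shown that

$$f(e^{-6}/k)\le e^{-12k},\qquad f(1/k)\ge e^{-10k},\qquad f(r)\ge n^{-2}\ \text{ on }[e^{-6}/k,\,1/k]. \tag{13}$$

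Split this interval into $J=\lfloor k/(4\varepsilon)\rfloor\ge k/(8\varepsilon)$ pieces of equal logarithmic length $\gamma=6/J\le48\varepsilon/k$. By (13), one piece $[\rho,\rho e^\gamma]$ satisfies

$$\frac{f(\rho e^\gamma)}{f(\rho)}\ge e^{2k/J}\ge e^{8\varepsilon}>\frac{1+2\varepsilon}{1-2\varepsilon}. \tag{14}$$

*Step 2: a projection cannot distinguish the two radii.* Let $q\ge4$. Choose the radius $\rho$ or $\rho e^\gamma$ with equal probability, and draw $w$ uniformly from the sphere of that radius in $\mathbb R^{2q+2}$.

Fix a linear map $A=(A_1,A_2)$ with $q$ rows. The projected samples are $|b|A_1w+A_2e_l/\sqrt2$. They depend on $w$ only through its component $z$ in a fixed $q$-dimensional subspace containing the row space of $A_1$.

At radius $\rho$, this component has density proportional to $\rho^{-q}(1-\|z\|^2/\rho^2)_+^{q/2}$. The ratio $R=\|z\|^2/(\rho^2-\|z\|^2)$ has the law of a quotient of independent chi-squared variables with $q$ and $q+2$ degrees of freedom. So $\mathbb ER=1$ and $\mathbb ER^2=(q+2)/(q-2)\le3$.

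Put $\lambda=1-e^{-2\gamma}$, which lies in $[2\gamma-2\gamma^2,\,2\gamma]$. Since $\log(1+y)\ge y-y^2/2$ for $y\ge0$, the divergence of the law of $z$ at radius $\rho$ from its law at radius $\rho e^\gamma$ is

$$\mathrm{KL}=q\gamma-\frac q2\,\mathbb E\log(1+\lambda R)\le q\gamma-\frac{q\lambda}2+\frac{3q\lambda^2}4\le4q\gamma^2.$$

By (14), an estimate of $f$ with relative error at most $2\varepsilon$ determines the radius. So F4 shows that every estimator computed from $(A,AX,Y)$ satisfies

$$\Pr(\text{relative error}>2\varepsilon)\ge\tfrac14e^{-4q\gamma^2}. \tag{15}$$

*Step 3: part (a).* Pad $A$ with zero rows so that it has $\max(q,4)\le4q$ rows. The datasets of Step 2 then fit in $\mathbb R^d$. Average (15) over $A$, and recall that $k\ge(\log n)/26$. If $c$ is small enough, the exponent in (15) is smaller than $\frac13\log(1/\delta)$ in absolute value. The error probability then exceeds $\frac14\delta^{1/3}\ge\delta$. This holds on average over $w$, and hence for some $w$.

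*Step 4: part (b).* Set

$$q=\Big\lfloor\frac{k^2\log N}{8\cdot48^2\,\varepsilon^2}\Big\rfloor,\qquad d=2q+2+m.$$

For large $C$ we have $q\ge4$ and $d\le N/2$, and the right side of (15) is at least $N^{-1/2}/4$.

Let $\mathcal A$ be the set of $q\times d$ matrices whose entries lie in $[-2,2]$ and are multiples of $\varepsilon/(2n^2d)$. Then

$$\log|\mathcal A|\le d^2\log(9n^2d/\varepsilon)<\sqrt N/12,$$

because $d\le5(n/\varepsilon)^2\log N$ and $N\ge(n/\varepsilon)^C$.

Draw $\lfloor N/2\rfloor$ independent datasets as in Step 2. By (15), a fixed $A'\in\mathcal A$ preserves all their distance covariances within a factor $1\pm2\varepsilon$ with probability at most $e^{-\sqrt N/12}$. By a union bound, there is a realization for which no $A'\in\mathcal A$ does so.

Add the $d$ two-point datasets with covariates $\{0,e_i\}$ and outcomes $\{0,1\}$. Repeat datasets if necessary to reach $N$.

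Suppose that a map $A$ with at most $q$ rows preserves all of them within a factor $1\pm\varepsilon$, and pad it to $q$ rows. The two-point datasets force $\|Ae_i\|\le2$ for all $i$. Rounding the entries toward zero gives $A'\in\mathcal A$ with $\|A-A'\|_{\mathrm{op}}\le\varepsilon/(2n^2)$.

Each parity dataset has diameter at most $\sqrt2$, and $\|\alpha\|_1=1$. So rounding changes its projected statistic by at most $\varepsilon n^{-2}$, which is at most $\varepsilon f(\|w\|)$ by (13). Then $A'$ is accurate within $1\pm2\varepsilon$ on every parity dataset, a contradiction. ∎

### Proof of Proposition 1

Constant factors in the contrast do not matter, so use $B=\alpha\alpha^T$. Then $\mathbb Eh(g)=f(1/k)\ge e^{-10k}$. Let $\xi$ be the standard normal coordinate of $g$ along $w$.

Use $|z|=\pi^{-1}\int(1-\cos vz)\,v^{-2}dv$, and average over the $m$ irrelevant coordinates:

$$\mathbb E[h(g)\mid\xi]\le\frac1{\pi c_1}\int\sin^{2k}\Big(\frac{v\xi}{2k}\Big)e^{-v^2/2}\,\frac{dv}{v^2}+\frac{|\xi|}{c_1m}\le\Big(\frac{\xi^2}k\Big)^k+\frac{|\xi|}{c_1m}.$$

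Hence

$$\mathbb E\big[h(g)\,\mathbb I[\xi^2\le e^{-12}k]\big]\le2e^{-12k}.$$

Apply a union bound to the events $\xi^2>e^{-12}k$ for the $q$ rows, and Markov's inequality to the truncated average. The sliced estimator is at least half of its mean with probability at most

$$2q\exp(-e^{-12}k/2)+4e^{-2k}.$$

This tends to zero when $q\le n^c$ and $c$ is small. ∎

### Proof of Proposition 2

Write $v_i=e^{-a_i^2/2}$ and $z=\chi^2$. The points are orthogonal, so the kernel matrix of $\chi X$ has off-diagonal entries $v_i^zv_j^z$. The outcome is balanced, and therefore

$$\mathrm{HSIC}_\kappa(\chi X)=\frac12\psi(z)^2+\frac1{2n^2}\sum_i(1-v_i^{2z}),\qquad\psi(z)=\frac{(3/4)^z+(1/4)^z}4-\frac{(1/2)^z}2.$$

Since $\psi(1)=0$, we have $\mathrm{HSIC}_\kappa(X)\le1/(2n)$.

On the other hand, $\psi'(1)=\frac18\big(\frac32\log\frac32+\frac12\log\frac12\big)>0$, and $\sqrt q(\chi^2-1)$ converges in law to $\mathcal N(0,2)$. Fatou's lemma gives $\mathbb E_\chi\mathrm{HSIC}_\kappa(\chi X)\ge c'/q$ for all large $q$, with $c'>0$ independent of $n$.

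Apply Theorem 2(a) with $\varepsilon=1/4$, $\delta=0.1$ and $\eta=c'/(4q)$. Its hypothesis holds for all large $q$, and it gives $\mathrm{HSIC}_\kappa(\Pi X)\ge c'/(2q)$ with probability at least $0.9$. ∎
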